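# Alternating Sign and Spectral Descent Beats Both, and Is Optimal Among Efficient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** LionMuon alternates Muon's spectral step with Lion's sign step, and in experiments it beats both. Its known bounds only interpolate between the two. We prove that the advantage can be polynomially large, and that no efficient optimizer can substantially improve on it.

We study an $n\times n$ layer in which each sample touches $k$ inputs and $k$ outputs. Its natural norm is the largest spectral norm of a $k\times k$ submatrix, which is Lion's norm at $k=1$ and Muon's at $k=n$. Let $N=L\Delta/\varepsilon^2$. In the worst case Lion needs $\Omega(k^2N)$ iterations and Muon needs $\Omega((n/k)^2N)$, under every deterministic choice of momentum, learning rates and weight decay. LionMuon needs $O(\min\{k,(n/k)^2\}N)$, which is tight up to logarithms. At $k=\sqrt n$ it beats both by a factor $\sqrt n$.

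Under the bipartite planted clique conjecture, and for $n$ a large power of $k$, every polynomial-time first-order method needs $\Omega(kN/\log^2 n)$ iterations, although $O(N)$ suffice with unlimited computation. This holds for randomized methods that see function values, and on convex objectives. Finally, taking the spectral step with probability $1/P$ increases the $O(kN)$ bound only by a factor $\sqrt P$.

## 1 Introduction

The choice of optimizer sets both the number of steps in a training run and the price of each step. Many current optimizers make this choice by choosing a norm and moving along its linear minimization oracle (LMO). The entrywise maximum norm gives the sign step of Signum and Lion (Bernstein et al., 2018; Chen et al., 2023). The spectral norm gives Muon (Jordan et al., 2024; Bernstein and Newhouse, 2024; Pethick et al., 2025).

Bolatov et al. (2026) proposed LionMuon, which takes one Muon step in every $P$ and sign steps otherwise. The aim was to save cost, but their experiments show more: at equal numbers of tokens, the alternating method ends below both of its ingredients. Their analysis cannot produce this effect. As they point out, their complexity estimate is log-concave in $1/P$, so it is minimized by pure Muon or pure Lion. This leaves a basic question:

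> *Can alternating between two geometries be fundamentally faster than either of them, and how does it compare with the best optimizer one could run?*

We answer it for a family of norms that joins the two geometries. Suppose each sample activates at most $k$ inputs of a layer, and its loss reads at most $k$ outputs. The loss is then smooth with respect to the largest spectral norm of a $k\times k$ submatrix. Table 1 gives the resulting complexities.

| Method | Iterations, in units of $N=L\Delta/\varepsilon^2$ | At $k=\sqrt n$ |
|---|---|---|
| Lion or Signum, best tuning | $\Theta(k^2)$ | $n$ |
| Muon, best tuning | $\Theta((n/k)^2)$ | $n$ |
| **LionMuon, $P=2$** | $\tilde\Theta(\min\{k,(n/k)^2\})$ | $\sqrt n$, up to logarithms |
| Any polynomial-time method | $\tilde\Omega(k)$ for $n=k^c$, $c$ large, assuming planted clique | |
| Unlimited computation | $O(1)$ | $1$ |

*Table 1. Worst-case complexity with exact gradients, for $2\le k\le n/3$. Tildes hide powers of $\log n$.*

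**Contributions.**

- A convergence bound for unmodified LionMuon in this geometry, under heavy-tailed noise, and a better dependence on $P$ when the period is random (Theorem 1).
- Unconditional lower bounds for Lion, Muon and LionMuon that cover all deterministic tunings (Theorem 2). Alternation beats both endpoints polynomially whenever $k=n^{\gamma}$ with $0<\gamma<2/3$.
- A conditional lower bound for all polynomial-time first-order methods, which LionMuon matches up to $\log^2 n$ (Theorem 3). For this class, the best attainable number of gradient calls is set by computation and not by information.

## 2 Related work

**Sign-based and spectral methods.** Tao, Yu and Zhang (2026) and Tao et al. (2026) separate sign descent and Muon from SGD, each in its own geometry. Paquette et al. (2026) compare the two methods on random least-squares problems. Zhang and Lin (2026) prove a dimension-dependent lower bound for row-normalized Muon by making one bad gradient configuration persist. Our Theorem 2 uses a similar idea, in the form of the constant-derivative adversary of Chewi, Bubeck and Salim (2023).

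**Optimizer switching.** The closest work is Bolatov et al. (2026). Naganuma et al. (2026) prove descent under arbitrary switching between sign and spectral steps, and Shen and Li (2026) do so for full and blockwise Muon steps. Cutkosky (2019) and Martínez-Rubio and Orabona (2026) combine geometries so as to match the best of them. We prove a polynomial gain over the best of them.

**Sparse PCA and planted clique.** Our dual norm is the $(k,k)$-trace norm of Richard, Obozinski and Vert (2014). Replacing it by nuclear and $\ell_1$ norms is the idea behind the semidefinite relaxation of sparse PCA (d'Aspremont et al., 2007). The thresholding in Lemma 1 is standard in that area (Bickel and Levina, 2008), and the balance between $\sqrt k$ and $n/k$ appears in Chan, Papailiopoulos and Rubinstein (2016).

Planted clique is known to obstruct detecting or certifying sparse singular vectors (Berthet and Rigollet, 2013; Koiran and Zouzias, 2014). An optimizer need not detect or certify anything, and it may learn from its oracle, so these results do not bound its iteration count. We obtain such a bound by hiding cliques in a smoothed Nemirovski chain (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). The amplification step embeds an instance in a larger random one, following Hirahara and Shimizu (2023).

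## 3 Algorithm

### 3.1 Notation

Parameters are matrices $W\in\mathbb R^{n\times n}$ with the Frobenius inner product. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the entrywise norms. We set $\mathrm{sign}(0)=0$, and $\mathrm{msign}(X)=UV^\top$ for a compact SVD $X=U\Sigma V^\top$. The letters $C$ and $c_0$ denote positive absolute constants.

For $1\le k\le n$ define
$$\|X\|_{(k)}:=\max_{|I|=|J|=k}\|X_{I,J}\|_2,\qquad \|G\|_\star:=\max_{\|X\|_{(k)}\le1}\langle G,X\rangle .$$
Thus $\|\cdot\|_{(1)}=\|\cdot\|_\infty$ and $\|\cdot\|_{(n)}=\|\cdot\|_2$.

### 3.2 LionMuon

We analyze the method of Bolatov et al. (2026) in the form used in their main theorem: exact matrix sign, unit scale and no weight decay.

> **Algorithm 1 (LionMuon).** Start from $W_0$ and $M_{-1}=0$. For $t=0,1,\dots$:
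> 1. Obtain a stochastic gradient $G_t$ and set $\hat G_t=\beta_1M_{t-1}+(1-\beta_1)G_t$.
> 2. If $t\bmod P=0$, set $W_{t+1}=W_t-\eta_M\,\mathrm{msign}(\hat G_t)$.
> 3. Otherwise set $W_{t+1}=W_t-\eta_L\,\mathrm{sign}(\hat G_t)$.
> 4. Set $M_t=\beta_2M_{t-1}+(1-\beta_2)G_t$.

In the *random-period* variant, which they test in an ablation, each iteration is independently a Muon step with probability $1/P$.

## 4 Convergence analysis

All proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 1 (Smoothness and lower bound).** We have $f(W_0)-\inf f\le\Delta$, and for all $W,W'$,
$$\|\nabla f(W)-\nabla f(W')\|_\star\le L\|W-W'\|_{(k)} .$$

For example, let $f(W)=\mathbb E\,\phi((Wx)_I)$, where the sample determines $(\phi,x,I)$. Suppose $x$ has at most $k$ nonzero entries, $\|x\|_2\le1$, $|I|\le k$, and $\phi$ is $L$-smooth in the Euclidean norm. Then the smoothness condition holds, because $\|yx^\top\|_\star\le\|y\|_2\|x\|_2$ for $k$-sparse vectors $x,y$.

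**Assumption 2 (Bounded $\kappa$-th moment).** Given the past, $\xi_t:=G_t-\nabla f(W_t)$ has mean zero and $\mathbb E\|\xi_t\|_F^\kappa\le\sigma^\kappa$, for some $\kappa\in(1,2]$.

**Assumption 3 (Noise norm equivalence).** Every fixed linear combination $\xi$ of the $\xi_t$ satisfies $\mathbb E\|\xi\|_{\rm nuc}\le\rho\,\mathbb E\|\xi\|_F$ and $\mathbb E\|\xi\|_1/k\le\rho\,\mathbb E\|\xi\|_F$.

The last two assumptions are those of Bolatov et al., with $\rho=\max\{\rho_{\rm nuc},\rho_1/k\}$. One can always take $\rho=\max\{\sqrt n,n/k\}$. As usual, the goal is a point with $\|\nabla f\|_\star\le\varepsilon$. We write
$$N:=\frac{L\Delta}{\varepsilon^2},\qquad \Gamma:=\min\{\sqrt k,\lceil n/k\rceil\}.$$

### 4.2 Convergence bound

**Theorem 1 (Convergence of LionMuon).** Let Assumptions 1–3 hold, with $N\ge1$ and $P\ge2$.

**(a) Fixed period.** Choose $\beta_1,\beta_2\in[0,1)$ such that
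$$48\,\Gamma\rho\sigma\max\bigl\{1-\beta_1,\ (1-\beta_2)^{\frac{\kappa-1}{\kappa}}\bigr\}\le\varepsilon .$$
Put $D=1+\frac1{P(1-\beta_2)}$, $\eta_M=\frac{\varepsilon}{44\,\Gamma LD}$ and $\eta_L=\frac{\eta_M}{k(P-1)}$. After $I=\lceil176\,\Gamma^2ND\rceil$ periods,
$$\frac1I\sum_{i<I}\mathbb E\|\nabla f(W_{iP})\|_\star\le\varepsilon .$$
With the smallest admissible $\beta_2$, the number of iterations is
$$T=O\Bigl(\Gamma^2N\Bigl[P+(48\,\Gamma\rho\sigma/\varepsilon)^{\frac{\kappa}{\kappa-1}}\Bigr]\Bigr).$$

**(b) Random period.** Let $\sigma=0$ and $\beta_1=0$. With suitable constant learning rates, $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_\star\le\varepsilon$ for every $T\ge10\,kN\sqrt P$.

With exact gradients and $P=2$, part (a) gives $O(\Gamma^2N)$ iterations for any constant momenta.

### 4.3 Lower bounds

From here on the oracle is noise-free and $W_0=0$. A *sign–spectral method* is an iteration
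$$W_{t+1}=\mu_tW_t-\eta_tU_t,\qquad U_t\in\{\mathrm{sign}(\hat G_t),\ \mathrm{msign}(\hat G_t)\},$$
where $\hat G_t$ is a linear combination of $G_0,\dots,G_t$. All coefficients, and the choice of step, may be arbitrary deterministic functions of the gradients seen so far. This covers all momenta, schedules, weight decays and deterministic switching rules.

**Theorem 2 (Lower bounds for Lion, Muon and LionMuon).** Let $2\le k\le n/3$ and $N\ge64$. For every sign–spectral method there is an $f$ satisfying Assumption 1 with $\|\nabla f(W_t)\|_\star>\varepsilon$ for all $t<\lfloor c_0NQ\rfloor$, where

1. $Q=k^2$ if the method takes only sign steps;
2. $Q=(n/k)^2$ if it takes only spectral steps;
3. $Q=\min\{k/\log n,\ (n/(k\log n))^2\}$ in general.

The first two bounds are attained without momentum (Appendix A.1), and the third is attained up to logarithms by Theorem 1.

We next drop all structure from the optimizer. An *efficient method* is a randomized algorithm that runs in time polynomial in $n$. It submits rational points $W$ and precisions $b$ (in unary), and receives $f(W)$ and the entries of $\nabla f(W)$ to within $2^{-b}$. Its output counts as a last query. LionMuon is an efficient method, since rounding errors enter its analysis additively.

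**Assumption 4 (Bipartite planted clique).** Let $B_0$ be uniform on $\{0,1\}^{j^3\times j^3}$. Let $B_1$ be obtained from $B_0$ by setting a uniformly random $j\times j$ submatrix to ones. No randomized polynomial-time algorithm distinguishes $B_0$ from $B_1$ with advantage at least $1/2$ for infinitely many $j$.

This is the standard conjecture in bipartite form (see Brennan and Bresler, 2020). We need it only for cliques whose side is the cube root of the matrix side, well below the conjectured square-root threshold.

**Theorem 3 (Optimality among efficient methods).** Let Assumption 4 hold. Fix integers $a\ge1$ and $c\ge8a+16$, and set $n=k^c$, $L=\varepsilon=1$ and $\Delta=N=k^a$. For every efficient method and all large $k$, there are a **convex** $f$ satisfying Assumption 1 and valid oracle answers with the following property. With probability at least $0.8$, each of the first
$$\Bigl\lfloor \frac{c_0\,kN}{\log^2n}\Bigr\rfloor$$
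queries has $\|\nabla f\|_\star>\varepsilon$.

In contrast, exact steepest descent in $\|\cdot\|_{(k)}$ needs at most $2N$ steps.

### 4.4 Discussion

**Why alternation wins.** Sign descent is slow when the gradient is concentrated on a few entries. Muon is slow when it has low rank and is spread over many. Lemma 1 shows that a gradient cannot be extremely bad in both ways at once. Alternation measures progress by $\|G\|_{\rm nuc}+\|G\|_1/k$, which is the quantity used in the semidefinite relaxation of sparse PCA. LionMuon thus uses this relaxation without solving a semidefinite program.

**Choice of the learning-rate ratio.** Theorem 1(a) takes $\eta_M/\eta_L=k(P-1)$, so that the two kinds of step cover equal distances in each period. The ratios tuned by Bolatov et al., namely $10,30,100$ at $P=2,5,20$, also grow roughly linearly. We do not claim that their networks satisfy Assumption 1 with a particular $k$.

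**Choice of period $P$.** Suppose a spectral iteration costs $R\ge2$ times as much as a sign iteration. Theorem 1(b) gives expected cost $O(kN\sqrt P(1+R/P))$, which is minimized at $P\asymp R$ with value $O(kN\sqrt R)$. For $n\ge k^{3/2}\log n$, Theorem 2 gives cost $\Omega(k^2N)$ for Lion and $\tilde\Omega(kNR)$ for Muon and for $P=2$. An interior period therefore beats all three when $\log^2n\ll R\ll k^2$.

**Scope.** The lower bounds do not address the noise term in Theorem 1(a). Theorem 3 is conditional and needs $n$ much larger than $k$. It says that LionMuon is optimal, not that it is the only optimal method.

## 5 Conclusion

For layers with sparse activations, alternating sign and spectral steps is polynomially faster than either step alone. Under the planted clique conjecture, and for wide enough layers, it is as fast as any efficient first-order method up to logarithms. It remains open whether the factor $\sqrt P$ can be reduced, and whether Theorem 3 extends down to $n\approx k^2$.

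## Appendix A Missing proofs

We use three standard facts.

- **(F1)** Martingale differences in a Euclidean space satisfy $\mathbb E\|\sum_j X_j\|^\kappa\le2\sum_j\mathbb E\|X_j\|^\kappa$ for $1<\kappa\le2$ (von Bahr–Esseen; see the batching lemma in Bolatov et al., 2026, Appendix A).
- **(F2)** A $d_1\times d_2$ matrix with independent mean-zero entries in $[-1,1]$ has spectral norm at most $C(\sqrt{d_1}+\sqrt{d_2}+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F3)** With respect to the $\ell_p$ norm, $\frac12\|\cdot\|_{\ell_p}^2$ is $(p-1)$-strongly convex for $1<p\le2$, and $(p-1)$-smooth for $p\ge2$ (Ball, Carlen and Lieb, 1994).

### A.1 Building-block lemmas

Write $h_M(G)=\|G\|_{\rm nuc}$ and $h_L(G)=\|G\|_1/k$.

**Lemma 1 (Geometry).** For every $G$ and every $\tau\ge k^{-1/2}$,
$$\max\{h_M(G),h_L(G)\}\le\|G\|_\star\le\min\Bigl\{\frac{\|G\|_{\rm nuc}}{\tau}+\tau\|G\|_1,\ \ \|G\|_1,\ \ \lceil n/k\rceil\|G\|_{\rm nuc}\Bigr\}.$$
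In particular, $\|G\|_\star\le\Gamma\,(h_M(G)+h_L(G))$.

*Proof.* The lower bound follows from $\|\mathrm{msign}(G)\|_{(k)}\le1$ and $\|\mathrm{sign}(G)\|_{(k)}\le k$.

For the upper bounds, let $\|X\|_{(k)}\le1$. Then $\|X\|_\infty\le1$, and cutting $X$ into blocks of side at most $k$ gives $\|X\|_2\le\lceil n/k\rceil$. This proves the last two.

For the first, let $Y$ keep the entries of $X$ that exceed $\tau$ in absolute value. Any $k$ entries in one row of $X$ have squared sum at most $1$. Each row of $Y$ therefore has fewer than $k$ nonzero entries, squared sum at most $1$, and absolute sum at most $1/\tau$. The same holds for columns, so Schur's test gives $\|Y\|_2\le1/\tau$. Since $\|X-Y\|_\infty\le\tau$,
$$\langle G,X\rangle\le\|G\|_{\rm nuc}/\tau+\tau\|G\|_1 .$$
The final claim uses $\tau=k^{-1/2}$. ∎

**Lemma 2 (Descent).** Let $(s_t,h_t)=(\eta_M,h_M)$ on a Muon step and $(s_t,h_t)=(k\eta_L,h_L)$ on a sign step. Put $E_t=\hat G_t-\nabla f(W_t)$. Then $\|W_{t+1}-W_t\|_{(k)}\le s_t$ and
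$$f(W_{t+1})\le f(W_t)-s_th_t(\nabla f(W_t))+2s_th_t(E_t)+\tfrac L2s_t^2 .$$

*Proof.* The step is $-s_tV$, where $V=\mathrm{msign}(\hat G_t)$ or $V=\mathrm{sign}(\hat G_t)/k$. In both cases $\|V\|_{(k)}\le1$ and
$$\langle\nabla f(W_t),V\rangle\ge h_t(\hat G_t)-h_t(E_t)\ge h_t(\nabla f(W_t))-2h_t(E_t).$$
Now apply smoothness. ∎

Take exact gradients and no momentum, and suppose $\|\nabla f(W_t)\|_\star>\varepsilon$. By Lemmas 1 and 2, a sign step with $s_t=\varepsilon/(kL)$ gains at least $\varepsilon^2/(2k^2L)$. A Muon step with $s_t=\varepsilon/(\lceil n/k\rceil L)$ gains at least $\varepsilon^2/(2\lceil n/k\rceil^2L)$. These give the endpoint upper bounds in Table 1.

**Lemma 3 (Constant-gradient adversary).** Let $N\ge64$, $\|G\|_\star=2\varepsilon$ and $0<\theta\le2$. Let $\mathcal S$ be a subspace on which $|\langle G,X\rangle|\le\theta\varepsilon\|X\|_{(k)}$. For any $W_0=0,W_1,\dots,W_{T-1}\in\mathcal S$ with $T\le N/(4\theta^2)$, some $f$ satisfying Assumption 1 has $\nabla f(W_t)=G$ for all $t<T$.

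*Proof.* Put $g=\theta\varepsilon$. By Hahn–Banach there is a linear functional $\ell$ with $\|\ell\|_\star\le1$ and $\langle G,X\rangle=g\,\ell(X)$ on $\mathcal S$. Let $Z=\{\ell(W_t):t<T\}$, and define $\omega$ by
$$\omega(0)=0,\qquad \omega'(z)=-\min\{g,\ \tfrac L2\,\mathrm{dist}(z,Z)\}.$$
The nonnegative function $g+\omega'$ is dominated by a sum of $T$ triangles, each of area $2g^2/L$. Hence $|gz+\omega(z)|\le2Tg^2/L\le\Delta/2$ for all $z$.

Let $F(W)=\langle G,W\rangle+\omega(\ell(W))$. This function is $L/2$-smooth, and $\|\nabla F\|_\star\le4\varepsilon$ everywhere. It also satisfies $F(0)=0$, $F(W_t)\ge-\Delta/2$ and $\nabla F(W_t)=G$.

Let $\psi$ be the $C^1$ function that is the identity on $[-\Delta/2,\infty)$, quadratic on $[-\Delta,-\Delta/2]$, and constant below $-\Delta$. Then $f=\psi\circ F$ has initial gap at most $\Delta$ and the required gradients. Its smoothness constant is at most $L/2+32\varepsilon^2/\Delta\le L$. ∎

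**Lemma 4 (A local smooth maximum).** Let $M\ge2$, $\delta>0$ and $p=1+1/\lceil\log M\rceil$. For $v\in\mathbb R^M$ define
$$\mathrm{smax}(v)=\max_{w\ge0,\ \sum w_i=1}\Bigl\{\langle w,v\rangle+\tfrac\delta2\bigl(1-\|w\|_{\ell_p}^2\bigr)\Bigr\}.$$
This function is convex and nondecreasing, and $\max_i v_i\le\mathrm{smax}(v)\le\max_i v_i+\delta/2$. Its gradient is the maximizer $w(v)$, which is $(e^2\lceil\log M\rceil/\delta)$-Lipschitz from $\ell_\infty$ to $\ell_1$. If $v_i\le\max_jv_j-\delta$, then $w_i(v)=0$.

*Proof.* The first claims follow from the definition. Since $\|w\|_{\ell_p}\ge\|w\|_{\ell_1}/e$, (F3) makes the objective $\delta/(e^2\lceil\log M\rceil)$-strongly concave in $\ell_1$. This gives the Lipschitz bound.

On the simplex, the partial derivatives $d_i=\|w\|_{\ell_p}^{2-p}w_i^{p-1}$ of $\frac12\|w\|_{\ell_p}^2$ lie in $[0,1]$. If $w_i>0$, then $d_i>0$, and optimality gives $v_i-\delta d_i\ge v_j-\delta d_j$ for all $j$. Hence $v_i>v_j-\delta$. ∎

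Coordinates with zero weight can be deleted, keeping the same $p$, without changing the value or the gradient. Both can be approximated to $b$ bits in polynomial time by convex programming.

### A.2 Proof of Theorem 1

**Step 1: Momentum error.** Put $s=\eta_M$ and $\gamma=1-\beta_2$. Any $P$ consecutive steps have $\sum s_t=2s$, so $\|W_t-W_{t-j}\|_{(k)}\le2s(1+j/P)$.

Let $J$ be an auxiliary geometric variable with $\Pr(J=j)=\gamma\beta_2^{j-1}$ for $j\ge1$. Unrolling the momentum gives
$$M_{t-1}-\nabla f(W_t)=-\beta_2^t\nabla f(W_0)+\mathbb E_J\bigl[\nabla f(W_{t-\min\{J,t\}})-\nabla f(W_t)\bigr]+\gamma\sum_{j=1}^t\beta_2^{j-1}\xi_{t-j}.$$
We bound the three terms in turn.

- Smoothness and the lower bound on $f$ give $\|\nabla f(W_0)\|_\star\le\sqrt{2L\Delta}$.
- Since $\mathbb EJ=1/\gamma$, the middle term has dual norm at most $2LsD$.
- By (F1), the last term has expected Frobenius norm at most $2\sigma\gamma^{(\kappa-1)/\kappa}$.

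Now $E_t=\beta_1(M_{t-1}-\nabla f(W_t))+(1-\beta_1)\xi_t$ and $h_t\le\|\cdot\|_\star$. Assumption 3 and the choice of momenta therefore give
$$\mathbb E\,h_t(E_t)\le\beta_2^t\sqrt{2L\Delta}+2LsD+\frac{\varepsilon}{16\Gamma}.\tag{1}$$

**Step 2: One period.** Let $g_i=\nabla f(W_{iP})$. Within period $i$ we have $h_L(\nabla f(W_t))\ge h_L(g_i)-2Ls$. The sign steps have total length $s$, and $\sum s_t^2\le2s^2$. Summing Lemma 2 over the period and using Lemma 1,
$$f(W_{(i+1)P})\le f(W_{iP})-\frac s\Gamma\|g_i\|_\star+3Ls^2+2\sum_{t=iP}^{(i+1)P-1}s_th_t(E_t).$$

**Step 3: Telescoping.** We have $\sum_ts_t\beta_2^t\le2s/(1-\beta_2^P)\le2sD$. So the first term of (1) contributes at most $4sD\sqrt{2L\Delta}\le\Delta$ over the whole run. The remaining errors contribute at most
$$11LDs^2+\frac{s\varepsilon}{4\Gamma}=\frac{s\varepsilon}{2\Gamma}$$
per period. Hence
$$\frac1I\sum_{i<I}\mathbb E\|g_i\|_\star\le\frac{2\Gamma\Delta}{sI}+\frac\varepsilon2\le\varepsilon ,$$
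which proves (a).

**Step 4: Random period.** Set
$$\tau=P^{1/4}k^{-1/2},\qquad u=\frac{\varepsilon}{5Lk\sqrt P},\qquad \eta_M=\frac{Pu}{\tau},\qquad \eta_L=2u\tau .$$
Here $E_t=0$ and $1-1/P\ge1/2$. With $g=\nabla f(W_t)$, Lemmas 2 and 1 give
$$\mathbb E[f(W_{t+1})\mid W_t]-f(W_t)\le-u\Bigl(\frac{\|g\|_{\rm nuc}}\tau+\tau\|g\|_1\Bigr)+\frac{Lu^2}2\Bigl(\frac P{\tau^2}+4\tau^2k^2\Bigr)\le-u\|g\|_\star+\frac{u\varepsilon}2 .$$
Summing over $T\ge2\Delta/(u\varepsilon)=10kN\sqrt P$ steps proves (b). ∎

### A.3 Proof of Theorem 2

**Step 1: Reduction to one matrix.** Suppose the oracle always returns the same matrix $G$. The iterates of a sign–spectral method then form a fixed sequence in the span of $S=\mathrm{sign}(G)$ and $O=\mathrm{msign}(G)$. If only one kind of step is used, they lie on the corresponding line. Lemma 3 supplies a function on which the method really produces this sequence. It remains to make $\theta$ small.

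Let $m=n-k-1\ge n/2$, and let $\mathbf 1_j$ be the $j\times j$ all-ones matrix. For a nonzero $m\times m$ matrix $G_0$ and a small $\delta>0$, take the block-diagonal matrix
$$G=G_0\oplus\delta\mathbf 1_k\oplus\delta\mathbf 1_1,$$
rescaled so that $\|G\|_\star=2\varepsilon$. Then
$$S=\mathrm{sign}(G_0)\oplus\mathbf 1_k\oplus\mathbf 1_1,\qquad O=\mathrm{msign}(G_0)\oplus k^{-1}\mathbf 1_k\oplus\mathbf 1_1 .$$
For $X=xS+yO$, the last two blocks give $\|X\|_{(k)}\ge\max\{|kx+y|,|x+y|\}$. Since $k\ge2$, both $k|x|$ and $|y|$ are at most $4\|X\|_{(k)}$. Also
$$|\langle G,X\rangle|\le k|x|\,h_L(G)+|y|\,h_M(G).$$
By taking $\delta$ small, we may therefore use any $\theta$ larger than
$$\frac{8h_L(G_0)}{\|G_0\|_\star},\qquad\frac{8h_M(G_0)}{\|G_0\|_\star},\qquad\frac{8\,(h_L(G_0)+h_M(G_0))}{\|G_0\|_\star}$$
in cases 1, 2 and 3 respectively. The value $\theta=2$ is always admissible.

**Step 2: The endpoints.** In case 1, let $G_0$ have a single nonzero entry. Then $h_L(G_0)/\|G_0\|_\star=1/k$.

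In case 2, let $G_0=\mathbf 1_m$. Testing against $\mathbf 1_m/k$ gives $\|G_0\|_\star\ge m^2/k$, while $h_M(G_0)=m$. The ratio is at most $2k/n$.

**Step 3: Alternation.** Let $r=\lceil k\log n\rceil$. By (F2) and a union bound, there is $V\in\{\pm1\}^{m\times r}$ all of whose $k$-row submatrices have norm at most $C\sqrt r$. Put $G_0=VV^\top$. Then $\|G_0\|_{(k)}\le C^2r$, so
$$\|G_0\|_\star\ge\frac{\|G_0\|_F^2}{C^2r}.$$
The matrix $G_0$ is positive semidefinite, with trace $mr$ and rank at most $r$. Thus $h_M(G_0)=mr$ and $\|G_0\|_F^2\ge m^2r$. Also $\|G_0\|_1\le m\|G_0\|_F$. It follows that
$$\frac{h_M(G_0)+h_L(G_0)}{\|G_0\|_\star}\le C^2\Bigl(\frac rm+\frac{\sqrt r}k\Bigr).$$
In each case $\theta^{-2}=\Omega(Q)$, and Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 3

The hard function rewards a large average of $W$ over the edges of a random bipartite graph. It penalizes a large average over hidden cliques. An efficient method cannot treat the hidden cliques differently from the other edges, so it must uncover the penalties one at a time.

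Throughout, $k$ is large. Set
$$M=\Bigl\lfloor\frac{c_0kN}{\log^2n}\Bigr\rfloor,\qquad\delta=\frac1M,\qquad q=100k^2M^4,\qquad\zeta=\frac1q .$$
Then $k\le M\le k^{a+1}$. Since $n\ge k^{8a+16}$,
$$\frac{k^3}n=o(\zeta^2),\qquad\frac k{\sqrt n}=o(\zeta),\qquad\frac{Mqk^2}{n^2}=o(\zeta).\tag{2}$$

**Step 1: The function.** Draw $A^0$ uniformly from $\{0,1\}^{n\times n}$. Independently draw $Mq$ uniformly random $k\times k$ submatrices, called *blocks*, and arrange them in $M$ groups of $q$. Let $A$ be $A^0$ with every block set to ones. Define:

- $\alpha(W)$ as $k$ times the mean of $W$ over the ones of $A$;
- $\ell_i(W)$ as $k$ times the mean of $W$ over a block, averaged over the blocks of group $i$;
- $\nu(W)=(1+\|W\|_{\ell_r}^2)^{1/2}$, with the entrywise norm of order $r=2\lceil\log n\rceil$.

We have $\|\ell_i\|_\star\le1$. Since $\|W\|_\infty\le\|W\|_{\ell_r}\le e\|W\|_\infty$, the function $\nu$ is convex, is $e$-Lipschitz in $\|\cdot\|_\infty$, and satisfies $\nu(W)\ge\max\{1,\|W\|_\infty\}$. By (F3) and concavity of the square root, it is also $e^2r$-smooth in $\|\cdot\|_\infty$. The same bounds hold in the larger norm $\|\cdot\|_{(k)}$.

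Put
$$v_i(W)=\ell_i(W)-\alpha(W)+3(M+1-i)\,\delta\,\nu(W),\qquad F=\mathrm{smax}(v_1,\dots,v_M),\qquad f_0=\psi\circ F.$$
Here $\psi$ is the convex $C^1$ function that is the identity on $[0,\infty)$, quadratic on $[-1,0]$, and equal to $-1/2$ below $-1$. The function $f_0$ is convex, and $f_0(0)-\inf f_0\le5$.

**Step 2: Smoothness and large gradients.** Let $U$ equal $2A^0-\mathbf 1_n$ outside the blocks and zero on them. Call the instance *good* if $A$ has at least $n^2/3$ ones and $\|U\|_{(k)}\le C\sqrt{k\log n}$. Condition on the blocks and apply (F2) with a union bound over all $k\times k$ submatrices. This shows that the instance is good with probability at least $0.9$.

Fix a good instance. Cutting each column of $A$ into pieces of length $k$ gives $\|A\|_\star\le n^2/\sqrt k$, so $\|\alpha\|_\star\le3\sqrt k$. The term $-\alpha$ is common to all the $v_i$ and factors out of smax. What remains of each $v_i$ is $10$-Lipschitz and $3e^2r$-smooth. By Lemma 4, $F$ is $O(M\log n)$-smooth. Composing with $\psi$ adds at most $(3\sqrt k+10)^2=O(M)$. So $f_0$ is $L_0$-smooth with $L_0=CM\log n$.

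Next, $\ell_i(U)=0$ for every $i$. By (2) the blocks cover a negligible fraction of the ones of $A$, so $\alpha(U)\ge k/2$. Hence $\langle\nabla F(W),U\rangle\le-k/2+3e$ for every $W$, and
$$\|\nabla F(W)\|_\star\ge2\varepsilon_0\quad\text{for all }W,\qquad\text{where }\varepsilon_0=C^{-1}\sqrt{k/\log n}.$$

Round $L_0$ up and $\varepsilon_0$ down to integers, and define
$$f(W)=\frac{L_0}{\varepsilon_0^2}\,f_0\Bigl(\frac{\varepsilon_0}{L_0}W\Bigr).$$
This function is $1$-smooth. Its initial gap is at most $5L_0/\varepsilon_0^2\le N$ if $c_0$ is small enough. Its gradient has dual norm at least $2$ wherever $F\ge0$ at the rescaled point. The scaling does not depend on the instance, so we work with $f_0$ from now on. It suffices to show that $F\ge0$ at the first $M$ queries.

**Step 3: An idealized run.** Index the queries $W_1,\dots,W_M$. Answer query $t$ by a fixed polynomial-time procedure applied to $\psi(\mathrm{smax}(v_1,\dots,v_t))$. In this run, $W_t$ is computed in polynomial time from $A$, the groups $1,\dots,t-1$, and the method's coins. Consider the event
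$$\mathcal E:\qquad|\ell_i(W_t)-\alpha(W_t)|\le\delta\,\nu(W_t)\quad\text{for all }1\le t\le i\le M.$$
On $\mathcal E$, we have $v_i(W_t)\le v_t(W_t)-\delta$ for all $i>t$. By Lemma 4, the idealized answers are then valid answers for $f_0$. Moreover, $F(W_t)\ge v_t(W_t)>0$.

Suppose that $\Pr(\mathcal E)\ge0.9$. Then some good instance has $\Pr(\mathcal E)\ge0.8$ over the coins alone. For that instance, use the idealized answers while they are valid, and any valid answers afterwards. This proves the theorem. It remains to bound $\Pr(\mathcal E)$.

**Step 4: Reduction to one hidden block.** Draw a pair $t\le i$ uniformly, and put $Y=W_t/\max\{1,\|W_t\|_\infty\}$. Let $\bar Y$ be the mean of $Y$ over the ones of $A$. Let $D_j\in[-2,2]$ be the mean of $Y$ over block $j$ of group $i$, minus $\bar Y$. Put $\bar D=q^{-1}\sum_jD_j$.

If the inequality in $\mathcal E$ fails for $(t,i)$, then $|\bar D|>\delta/k$. Chebyshev's inequality and a union bound give
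$$\Pr(\mathcal E^c)\le k^2M^4\,\mathbb E\bar D^2 .$$
The blocks of group $i$ are exchangeable, so
$$\mathbb E\bar D^2\le4\zeta+\max\{\mu_1,0\},\qquad\mu_1:=\mathbb E[D_1D_2].$$
It is therefore enough to prove $\mu_1<6\zeta$, which gives $\Pr(\mathcal E^c)\le10\zeta k^2M^4=0.1$.

Define a randomized polynomial-time statistic $\Xi(A',z)\in[-4,4]$ of a binary matrix $A'$ and a position $z$, as follows.

1. Draw $(t,i)$, and draw all blocks except block $1$ of group $i$.
2. Plant these blocks in $A'$, and call the result $A$.
3. Simulate the idealized run up to $W_t$, and output $(Y_z-\bar Y)D_2$.

The simulation does not need the location of the omitted block. We evaluate $\Xi$ under two laws.

- Under $\mathcal P_1$, $A'$ is uniform with one planted block, and $z$ is uniform in that block. Then $\mathbb E\,\Xi=\mu_1$.
- Under $\mathcal P_0$, $z$ is uniform, $A'_z=1$, and the other entries are uniform. Given $A'$, the position $z$ is uniform among its ones, and it is not used in the simulation. The ones of $A'$ and $A$ differ in at most $Mqk^2$ positions. Hence $\mathbb E\,\Xi=O(Mqk^2/n^2)=o(\zeta)$.

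**Step 5: Embedding a planted clique instance.** Let $B$ be an input from Assumption 4 with $j=k-1$, of side $d=(k-1)^3$. Build $(A',z)$ from $B$ as follows.

1. Draw $z$ uniformly and set $A'_z=1$. Fill the rest of its row and column with uniform bits.
2. Let $\mathcal I$ be the other rows having a one in the column of $z$. Let $\mathcal J$ be the other columns having a one in the row of $z$.
3. Paste $B$ on $d$ uniformly random rows of $\mathcal I$ and $d$ uniformly random columns of $\mathcal J$, in random order.
4. Fill all remaining entries with uniform bits.

If $|\mathcal I|<n/3$ or $|\mathcal J|<n/3$, which has probability $e^{-\Omega(n)}$, we abort and set $\Xi=0$. Let $\varphi(B)=\mathbb E[\Xi\mid B]$.

If $B=B_0$, this construction gives $\mathcal P_0$, apart from the abort. If $B=B_1$, the planted block together with the row and column of $z$ forms a $k\times k$ block of ones. Conditionally on $|\mathcal I|$ and $|\mathcal J|$, the resulting law equals $\mathcal P_1$ conditioned on the same sizes. Each size is distributed as $\mathrm{Bin}(n-1,\frac12)$ in the construction, and as $k-1+\mathrm{Bin}(n-k,\frac12)$ under $\mathcal P_1$. Replacing one Bernoulli summand at a time by $1$ shows that these laws are within total variation $O(k/\sqrt n)$. By (2),
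$$\mathbb E\,\varphi(B_0)=o(\zeta),\qquad\mathbb E\,\varphi(B_1)=\mu_1+o(\zeta).\tag{3}$$

**Step 6: Concentration.** We claim that $\mathrm{Var}\,\varphi(B)\le48d/n$ under both laws of $B$.

In the planted case, fix the location of the block inside $B$. By symmetry, this does not change the mean of $\varphi(B)$. Now condition on $z$, on its row and column, and, in the planted case, on the image of the block in $A'$. Aborted outcomes contribute nothing to the variance. The remaining entries of $A'$ are independent uniform bits $x$. The conditional mean of $\Xi$ is a function $g(x)$ with $|g|\le4$. Write its Fourier coefficients as $\hat g(\mathcal T)$.

Let $\mathcal R$ be the set of positions that receive the unplanted entries of $B$. For a fixed placement, the variance over $B$ of the conditional mean of $g$ is
$$\sum_{\emptyset\ne\mathcal T\subseteq\mathcal R}\hat g(\mathcal T)^2 .$$
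Any position outside the planted block has its row or its column outside that block. It therefore belongs to $\mathcal R$ with probability at most $3d/n$. By Parseval's identity, the displayed variance is at most $16\cdot3d/n$ on average over placements. The placement and the conditioned variables are independent of the unplanted entries of $B$, so Jensen's inequality proves the claim.

**Step 7: The distinguisher.** By (2), $\mathrm{Var}\,\varphi(B)=o(\zeta^2)$. Given $B$, we can estimate $\varphi(B)$ to within $\zeta$, with probability $0.99$, from $O(\zeta^{-2})$ independent runs of Steps 4 and 5. This takes time polynomial in $k$. Accept if the estimate exceeds $3\zeta$.

Suppose $\mu_1\ge6\zeta$ for infinitely many $k$. For those $k$, (3) and Chebyshev's inequality show that this test accepts $B_1$ with probability at least $0.99-o(1)$. It accepts $B_0$ with probability at most $0.01+o(1)$. This contradicts Assumption 4.

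Hence $\mu_1<6\zeta$ for all large $k$. Step 4 gives $\Pr(\mathcal E)\ge0.9$, and Step 3 completes the proof. ∎
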